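\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\SG}{\mathcal S_{\nabla f}}
\newcommand{\SH}{\mathcal S_H}
\newcommand{\cO}{\mathcal O}

\begin{document}
\title{A Short Complexity Proof for Stochastic Second-order Methods\\ with Inexact Hessian and Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Liu, Hsieh and Tao stated iteration bounds for a trust region method and a cubic regularization method in which the function, the gradient and the Hessian are all sub-sampled. We give a short proof of these bounds. Below a suitable radius, a gradient step achieves at least the model decrease guaranteed for a negative curvature step. One radius threshold therefore serves both kinds of iteration and both methods. This also closes a gap in the original argument and recovers its trust region bound, which was weakened in the journal version. We make explicit two conditions that are missing from the original theorem statements, and show by example that neither can be dropped.
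\end{abstract}

\section{Introduction}
We study the finite-sum problem
\[
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\]
whose terms are twice continuously differentiable and may be non-convex. The goal is a point with $\|\nabla f(x)\|\le\eps_{\nabla f}$ and $\lambda_{\min}(\nabla^2f(x))\ge-\eps_H$. Trust region methods \cite{CGT00} and adaptive cubic regularization \cite{CGT11} take steps that approximately minimize the model
\begin{equation}\label{model}
p_k(s)=\langle g_k,s\rangle+\tfrac12 s^TB_ks+\tfrac{\sigma_k}{3}\|s\|^3 .
\end{equation}
The former use $\sigma_k=0$ and the constraint $\|s\|\le\Delta_k$. The latter uses $\sigma_k>0$ and no constraint.

For large $n$, Liu, Liu, Hsieh and Tao \cite{LLHT} analyzed sub-sampled versions, called STR and SARC. There $g_k$ and $B_k$ approximate the gradient and Hessian within fixed errors $\eps_g$ and $\eps_B$, and the acceptance test uses sub-sampled function values. Their bounds are expressed through
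\[
a=\eps_{\nabla f}-\eps_g,\qquad b=\eps_H-\eps_B .
\]

Their proof treats the methods separately, in seven lemmas. For each method it finds one threshold for iterations with a large gradient and another for iterations with negative curvature. It then counts each kind of iteration against its own threshold. However, one kind inherits the radius left by the other, so only the worse threshold is justified. For STR this gives $\cO(\max\{a^{-2}b^{-1},b^{-3}\})$, which is the weaker bound stated in the journal version \cite{LLHT2}.

We compare the two kinds of iteration directly. Negative curvature lowers the model by a multiple of $b\Delta^2$ within radius $\Delta$. A gradient of norm $a$ does the same for all $\Delta$ up to a multiple of $a/\sqrt b$. Such a decrease outweighs the model error for all $\Delta$ up to a multiple of $b$. So the radius stays above a multiple of $\min\{a/\sqrt b,b\}$, and every accepted step gains a multiple of $\min\{a^2,b^3\}$. The contributions are the following.
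\begin{itemize}
\item With $b/\sigma_k$ as the radius of SARC, two short lemmas prove the basic bound for both methods at once. The only outside result used is Taylor's formula.
\item A brief addition gives the improved bound for SARC under its termination criterion.
\item Two examples show why the theorems of \cite{LLHT} need the conditions that we make explicit.
\end{itemize}

\subsection{Our results}
Theorems~\ref{thm:str} and~\ref{thm:sarc} correspond to Theorems 1 and 2 of \cite{LLHT}. For the steps and tolerances specified there, they give the following.

\textbf{STR} needs $\cO(\max\{a^{-2},b^{-3}\})$ iterations.

\textbf{SARC} obeys the same bound, and needs $\cO(\max\{a^{-3/2},b^{-3}\})$ iterations under the termination criterion.

Our numerical constants differ from those of \cite{LLHT}, and two points need care. First, the proofs in \cite{LLHT} use that the sub-sampled function has an accurate Hessian. This does not follow from the sample size prescribed there, so we state it as Assumption~\ref{as:shared}. Second, for the first two bounds \cite{LLHT} specifies Cauchy steps when the gradient is large, although its lemmas admit any step with Cauchy decrease. We cover the specified steps and all others satisfying \eqref{rel} below. Without \eqref{rel} the stated bounds on successful iterations are false, and we prove a substitute (Section~\ref{sec:ex}).

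\subsection{Related Work}
For exact derivatives, the complexity of cubic regularization is due to Nesterov and Polyak \cite{NP} and, in the adaptive case, to Cartis, Gould and Toint \cite{CGT11,CGT12}. We borrow from these papers the general plan (bound the parameter, sum the decreases, count the rejections), inequality \eqref{cubic}, and the lower bound on a step in terms of the next gradient. Treating both methods through one step-size parameter is the idea of nonlinear stepsize control \cite{Toint,GYY}.

For the classical radius update, the usual second-order bound contains the mixed term $\eps_{\nabla f}^{-2}\eps_H^{-1}$; see \cite{CGT12} and, recently, \cite{RB}. Curtis, Lubberts and Robinson \cite{CLR} remove it by tying the radius to the gradient or to the least eigenvalue. Gratton, Royer and Vicente \cite{GRV} remove it by decoupling the two kinds of step. The analysis in \cite{CLR} is the most concise we know. It treats one modified method with exact derivatives and keeps the two kinds of iteration apart up to the final count. Ours leaves the update unchanged and has a single count.

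For inexact derivatives, sub-sampled methods are analyzed in \cite{KL,XRM}. Closest to \cite{LLHT} is the work of Yao, Xu, Roosta and Mahoney \cite{YXRM}, who use exact function values, analyze the two methods separately, and keep the mixed term for trust regions. Condition \eqref{rel} is a relative accuracy condition of the kind enforced by dynamic accuracy methods \cite{CGT20}. Oracles that are accurate only with some probability are treated in \cite{CBS,SX}.

Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:sub} estimates the acceptance ratio. Sections~\ref{sec:str} and~\ref{sec:sarc} state the bounds for STR and SARC. Section~\ref{sec:ex} contains the examples and Section~\ref{sec:con} concludes. Proofs are in the appendices.

\section{Preliminary}\label{sec:pre}
Norms are Euclidean or spectral, and $a,b\in(0,1]$. A point that is not $(\eps_{\nabla f},\eps_H)$-optimal lies in one of
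\[
\SG=\{x:\|\nabla f(x)\|>\eps_{\nabla f}\},\qquad
\SH=\{x\notin\SG:\lambda_{\min}(\nabla^2f(x))<-\eps_H\}.
\]
At iteration $k$, let $h_k$, $g_k$ and $B_k$ be the averages of $f_i$, $\nabla f_i(x_k)$ and $\nabla^2f_i(x_k)$ over samples $\mathcal S_h$, $\mathcal S_g$ and $\mathcal S_B$.

\medskip\noindent\textbf{Algorithms STR and SARC \cite{LLHT}.} Fix $0<\eta<1$ and $0<r_1<1\le r_2$. For STR let $0<\Delta_0\le\Delta_{\max}$. For SARC let $\sigma_0\ge\sigma_{\min}>0$ and $r_2>1$. For $k=0,1,\dots$:
\begin{enumerate}
\item Form $g_k$ and $B_k$. If $\|g_k\|\le\eps_{\nabla f}+\eps_g$, take $\mathcal S_h=\mathcal S_g$.
\item Compute a step $s_k$ for the model \eqref{model}, and put\footnote{This is the ratio analyzed in \cite{LLHT} for both methods. The pseudocode for SARC there prints $1/\sigma_k^2$ in place of $\|s_k\|^2$.}
\[
D_k=-p_k(s_k),\qquad \rho_k=\frac{h_k(x_k)-h_k(x_k+s_k)-2\eps_h\|s_k\|^2}{D_k}.
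\]
\item If $\rho_k\ge\eta$, the iteration is \emph{successful} and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.
\item If $\rho_k>\eta$, set $\Delta_{k+1}=\min\{\Delta_{\max},r_2\Delta_k\}$ in STR and $\sigma_{k+1}=\max\{\sigma_{\min},r_1\sigma_k\}$ in SARC. Otherwise set $\Delta_{k+1}=r_1\Delta_k$ and $\sigma_{k+1}=r_2\sigma_k$, respectively.
\end{enumerate}

For SARC we \emph{define} $\Delta_k=b/\sigma_k$ and $\Delta_{\max}=b/\sigma_{\min}$. Put
\[
(\nu,r,R)=(\tfrac12,\,r_1,\,r_2)\ \text{ for STR},\qquad (\nu,r,R)=(\tfrac16,\,1/r_2,\,1/r_1)\ \text{ for SARC}.
\]
In both methods, $\Delta_{k+1}=\min\{\Delta_{\max},R\Delta_k\}\ge\Delta_k$ if $\rho_k>\eta$, and $\Delta_{k+1}=r\Delta_k$ otherwise.

Throughout, $T$ is any integer such that $x_0,\dots,x_{T-1}$ are not optimal, and our task is to bound it. Of these iterations, $T_{\rm suc}$ are successful and $T_{\rm unsuc}$ are not. Since $\Delta_T\le\Delta_0R^{T_{\rm suc}}r^{T_{\rm unsuc}}$,
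\begin{equation}\label{unsuc}
T_{\rm unsuc}\le\frac{T_{\rm suc}\log R+\log(\Delta_0/\Delta_T)}{\log(1/r)}.
\end{equation}

\begin{assumption}[Smoothness and bounds]\label{as:smooth}
$\nabla^2f$ is $L_H$-Lipschitz, $\|B_k\|\le\kappa_H$ and $f(x_k)\ge f_{\rm low}$. Without loss of generality $L_H,\kappa_H\ge1$. We write $F=f(x_0)-f_{\rm low}$.
\end{assumption}

Constants in $\cO(\cdot)$ depend on $F$, $L_H$, $\kappa_H$ and the algorithm's parameters, but not on the tolerances, $n$ or $d$.

\begin{assumption}[Approximation]\label{as:approx}
$\|g_k-\nabla f(x_k)\|\le\eps_g$ and $\|B_k-\nabla^2f(x_k)\|\le\eps_B$. At $x_k$ and at $x_k+s_k$ we have $|h_k-f|\le\eps_h\|s_k\|^2$. The tolerances satisfy
\[
\eps_g\le\tfrac16\nu(1-\eta)a,\qquad \eps_B,\eps_h\le\tfrac15\nu(1-\eta)b .
\]
\end{assumption}
This includes the choices of \cite[Lemmas 7 and 11]{LLHT}, where the factors multiplying $(1-\eta)a$ and $(1-\eta)b$ are $\frac1{16},\frac1{10}$ for STR and $\frac1{220},\frac1{36}$ for SARC.

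Call a length $\tau\ge0$ \emph{admissible} if $\tau\le\Delta_k$ in STR. In SARC every length is admissible.

\begin{assumption}[Steps]\label{as:step}
If $x_k\in\SG$, then $D_k\ge\|g_k\|\tau-\frac{\kappa_H}2\tau^2-\frac{\sigma_k}3\tau^3$ for all admissible $\tau$. If $x_k\in\SH$, then $D_k\ge\nu b\Delta_k^2$.
\end{assumption}

On $\SG$ we have $\|g_k\|\ge a$, so $D_k>0$ in both cases. We check that the steps of \cite{LLHT} satisfy this assumption.

On $\SG$ they are \emph{Cauchy steps} $s_k=-tg_k/\|g_k\|$, where $t$ minimizes $q(\tau)=-\|g_k\|\tau+\frac c2\tau^2+\frac{\sigma_k}3\tau^3$ over admissible $\tau$. Here $c=g_k^TB_kg_k/\|g_k\|^2$ gives the Cauchy point, and $c=\|B_k\|$ gives the explicit step of \cite[Lemma 8]{LLHT}. As $D_k\ge-q(t)$, the assumption holds for these steps and for any step with a lower model value. Since $q'(t)\le0$, Cauchy steps also satisfy
\begin{equation}\label{cauchy}
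D_k\ge-q(t)=\tfrac12\|g_k\|t+\tfrac{\sigma_k}6t^3-\tfrac t2q'(t)\ge\tfrac12a\|s_k\|.
\end{equation}

On $\SH$ the steps follow a direction in which $f$ has curvature at most $-\eps_H$, so $s_k^TB_ks_k\le-b\|s_k\|^2$. In STR they have $\langle g_k,s_k\rangle\le0$ and $\|s_k\|=\Delta_k$, whence $D_k\ge\frac12b\Delta_k^2$. In SARC they satisfy
\begin{equation}\label{ray}
\langle g_k,s_k\rangle+s_k^TB_ks_k+\sigma_k\|s_k\|^3=0,\qquad s_k^TB_ks_k+\sigma_k\|s_k\|^3\ge0,
\end{equation}
as does any minimizer of $p_k$ over a subspace. Condition \eqref{ray} implies
\begin{equation}\label{cubic}
D_k=\tfrac12s_k^TB_ks_k+\tfrac23\sigma_k\|s_k\|^3\ge\tfrac16\sigma_k\|s_k\|^3 .
\end{equation}
With the curvature bound it also gives $\|s_k\|\ge b/\sigma_k=\Delta_k$, whence $D_k\ge\frac16b\Delta_k^2$.

\section{Sub-sampling and the acceptance ratio}\label{sec:sub}
As in \cite{LLHT}, the theorems concern runs on which the accuracy conditions hold. Sample sizes that make $g_k$ and $B_k$ accurate with high probability can be found in \cite{XRM,YXRM}.

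Call an iteration \emph{shared} if $\mathcal S_h=\mathcal S_g$, so that $\nabla h_k(x_k)=g_k$. By step 1, every iteration with $x_k\in\SH$ is shared.

\begin{assumption}[Shared sample]\label{as:shared}
On a shared iteration, $\|\nabla^2h_k(y)-\nabla^2f(x_k)\|\le\eps_B+L_H\|y-x_k\|$ for all $y\in[x_k,x_k+s_k]$.
\end{assumption}

This replaces the prescription $|\mathcal S_h|=\min\{n,\max\{H_1/\eps_g,H_2/\eps_B\}\}$ of \cite{LLHT}, where $H_1^2$ and $H_2^2$ bound the variances of $\nabla f_i$ and $\nabla^2f_i$. The proofs there use the prescription only to assert $\|\nabla h_k-\nabla f\|\le\eps_g$ and $\|\nabla^2h_k-\nabla^2f\|\le\eps_B$ on every iteration. Assumption~\ref{as:shared} is weaker than these assertions. It is automatic for the full sample. If each $\nabla^2f_i$ is $L_H$-Lipschitz, it only asks that $\nabla^2h_k(x_k)$ be as accurate as $B_k$.

From now on Assumptions \ref{as:smooth}--\ref{as:shared} hold for all $k<T$. Put $e_k=0$ on shared iterations and $e_k=\eps_g$ on the others, and let $\beta=\frac92\max\{\eps_B,\eps_h\}$.

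\begin{lemma}\label{lem:ratio}
A successful iteration lowers $f$ by at least $\eta D_k$. On every iteration, with $t=\|s_k\|$,
\begin{equation}\label{ratio}
(1-\rho_k)D_k\le e_kt+\beta t^2+\left(\tfrac{L_H}6-\tfrac{\sigma_k}3\right)t^3 .
\end{equation}
\end{lemma}

The linear term is harmless when
\begin{equation}\label{rel}
e_k\|s_k\|\le\tfrac12(1-\eta)D_k .
\end{equation}
This is trivial on shared iterations, and it holds for Cauchy steps by \eqref{cauchy} and Assumption~\ref{as:approx}. So \emph{with Cauchy steps on $\SG$, as specified in \cite{LLHT}, condition \eqref{rel} holds on every iteration}.

\section{Stochastic Trust Region method}\label{sec:str}
The arguments of this section apply to SARC as well.

\subsection{Bounds analysis of the radius}
Define
\[
\Delta_H=\min\left\{\Delta_0,\ \frac{\nu(1-\eta)b}{2L_H}\right\},\qquad
\Delta_*=\min\left\{\Delta_H,\ \frac{a}{2\sqrt{\kappa_Hb}}\right\}.
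\]
In both methods $b/\Delta_H=\cO(1)$.

\begin{lemma}\label{lem:radius}
In either method, $D_k\ge\nu b\min\{\Delta_k,\Delta_*\}^2$ for all $k<T$. Moreover $\rho_k>\eta$ if $\Delta_k\le\Delta_*$ and \eqref{rel} holds, and also if $\Delta_k\le\Delta_H$ and $x_k\in\SH$.
\end{lemma}

\subsection{Convergence and iteration complexity}
\begin{theorem}\label{thm:str}
Let Assumptions \ref{as:smooth}--\ref{as:shared} hold for STR. Suppose that Cauchy steps are taken on $\SG$ or, more generally, that \eqref{rel} holds for all $k<T$. Then $\Delta_k\ge r\Delta_*$ for all $k\le T$,
\begin{equation}\label{suc}
T_{\rm suc}\le\frac{F}{\eta\nu r^2}\max\left\{\frac{4\kappa_H}{a^2},\ \frac1{b\Delta_H^2}\right\},
\end{equation}
and $T=\cO(\max\{a^{-2},b^{-3}\})$.
\end{theorem}

With exact evaluations, \eqref{rel} and Assumption~\ref{as:shared} are automatic. So the classical trust region method also satisfies this bound, without a mixed term, for all steps allowed by Assumption~\ref{as:step}.

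\section{Stochastic Adaptive Regularization using Cubics}\label{sec:sarc}
The basic bound for SARC needs nothing further. For the improved bound, \cite[Lemma 9]{LLHT} imposes a termination criterion on the subproblem solver and a further restriction on the tolerances. Since $\eps_h=\eps_B$ there, these imply the following.

\begin{assumption}[Termination criterion]\label{as:term}
We have $\eps_B,\eps_h\le a$. Every step satisfies \eqref{ray} and, for a fixed $\kappa_\theta\in[0,1)$,
\[
\|\nabla p_k(s_k)\|\le\kappa_\theta\min\{1,\|s_k\|\}\,\|g_k\|.
\]
\end{assumption}

\subsection{Bounds analysis of the adaptive parameter}
Let $\bar\sigma=\max_{k\le T}\sigma_k$ and $\bar e=\max_{k<T}e_k$. Steps satisfying Assumption~\ref{as:term} may violate \eqref{rel}, so we bound $\bar\sigma$ directly.

\begin{lemma}\label{lem:sigma}
Under Assumption~\ref{as:term}, $\bar\sigma=\cO(1+\bar e/a^2)$.
\end{lemma}

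The next lemma says that a small radius inherited from $\SG$ costs only logarithmically many iterations on $\SH$.

\begin{lemma}\label{lem:recover}
Consider either method with $R>1$. Let $\Delta_{\min}=\min_{k\le T}\Delta_k$, and let $T_1$ count the successful iterations $k<T$ with $x_k\in\SG$. Then
\[
T=\cO\big(b^{-3}+(T_1+1)(1+\log(\Delta_0/\Delta_{\min}))\big).
\]
\end{lemma}

\subsection{Convergence and iteration complexity}
\begin{theorem}\label{thm:sarc}
Let Assumptions \ref{as:smooth}--\ref{as:shared} hold for SARC.
\begin{enumerate}
\item[(a)] Suppose that Cauchy steps are taken on $\SG$ or, more generally, that \eqref{rel} holds for all $k<T$. Then \eqref{suc} holds and $T=\cO(\max\{a^{-2},b^{-3}\})$.
\item[(b)] Suppose instead that Assumption~\ref{as:term} holds. Then $T=\cO(\max\{\bar\sigma a^{-3/2},b^{-3}\})$. Moreover
\[
T=\cO(\max\{a^{-3/2},b^{-3}\})
\]
in each of these cases: (i) $\eps_B=(1-\eta)b/36$, as in \cite{LLHT}; (ii) every iteration is shared; (iii) $\eps_g\le a^2$.
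\end{enumerate}
\end{theorem}

The constant in \cite[Theorem 2]{LLHT} contains a factor $\kappa_s^{3/2}\ge\sigma_k^{3/2}$, so the first bound in (b) is already at least as good in order as the printed one. Case (i) removes this factor for the tolerances of \cite{LLHT}. Those tolerances force $b=\cO(a)$, so the term $b^{-3}$ dominates. Cases (ii) and (iii) impose no relation between $a$ and $b$, and give $\cO(a^{-3/2})$ when $b=\sqrt a$. We do not claim that $\bar\sigma$ can be removed in general.

\section{Examples}\label{sec:ex}
Both examples apply to both methods. They use the tolerances of \cite{LLHT} and satisfy its four assumptions, with prescribed sample size $|\mathcal S_h|=1$.

\medskip\noindent\textbf{Assumption~\ref{as:shared} cannot be dropped.}
Let $f(x)=\cos x$, $x_0=0$ and $\eps_{\nabla f}=\eps_H=\frac12$. Put $K=10/(b\eta^2)$. Fix a smooth $\phi$ supported in $[-1,1]$ with $\phi(0)=0$ and $\phi'(0)=-K$, and fix $\Delta_0\le\eps_g/\max|\phi'|$.

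Given $N$, put $\delta_k=r^k\Delta_0$ and $\phi_k(x)=\delta_k^2\phi(x/\delta_k)$. Take as components the functions $f\pm\phi_k$ for $k<N$, together with enough copies of $f$ that $H_1=\eps_g$ and $H_2=\eps_B$ are valid. The components and their first two derivatives are bounded independently of $N$.

Suppose $x_k=0$ and $\Delta_k=\delta_k$. Sample $B_k=-1$, $h_k=f+\phi_k$ and $g_k=-K\Delta_k$, and minimize the model exactly. In STR, $s_k=\Delta_k$ and $D_k\ge Ks_k^2$. In SARC, $s_k>0$ and $\sigma_ks_k^2=s_k+K\Delta_k$, so $\sigma_ks_k\ge\sqrt{Kb}>3/\eta$, and \eqref{cubic} applies. In both cases
\[
s_k\ge\Delta_k\quad\text{and}\quad \eta D_k>\tfrac12s_k^2\ge f(0)-f(s_k).
\]
Thus $h_k=f$ at $0$ and at $s_k$, yet the step is rejected. This run stays at a non-optimal point for $N$ iterations, and $N$ is arbitrary.

\medskip\noindent\textbf{Condition \eqref{rel} cannot be dropped.}
Let $\eps=\eps_{\nabla f}=\eps_H^{3/2}$ tend to $0$, and take
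\[
f(y,z)=2\eps_H^3\cos(y/\eps_H)-\cos z,\qquad x_0=(0,\arcsin2\eps).
\]
Then $F\le8\eps^2$, so $F\max\{a^{-2},b^{-3}\}$ stays bounded, as do $L_H$ and $\kappa_H$. The components are $f$ and $f\pm\eps_g\sin y$. While $x_k=x_0$, sample $g_k=(\eps_g,2\eps)$, which is too large to force sharing. Use the component $f$ for all other samples. Minimize the model exactly on $\SG$, and use the steps of \cite{LLHT} on $\SH$.

At $x_0$, moving along the $y$-axis shows that $D_k\ge\eps_g\Delta_k$ in STR and $D_k\ge\frac23\eps_g^{3/2}\sigma_k^{-1/2}$ in SARC. Success requires $\eta D_k\le F$, and $\eps_g$ is a fixed multiple of $\eps$. So the first success has $\Delta_k=\cO(\eps)$ in STR and $1/\sigma_k=\cO(\eps)$ in SARC. The $j$th successful step then has length $\cO(R^j\eps)$; for SARC this follows from \eqref{cubic} and $\eta D_k\le F$.

An optimal point has $\cos(y/\eps_H)\le\frac12$, hence $|y|\ge\eps^{2/3}$. The number of successful iterations needed therefore tends to infinity. It is not bounded by a constant times $F\max\{a^{-2},b^{-3}\}$, which is the form of \eqref{suc} and of the corresponding bounds in \cite{LLHT}.

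\medskip
The following remains true without \eqref{rel}. Its last claim is the bound of \cite{LLHT2}.

\begin{proposition}\label{prop}
Under Assumptions \ref{as:smooth}--\ref{as:shared} alone, both methods satisfy $T=\cO(\max\{a^{-2}\log(2/a),b^{-3}\})$ if $r_2>1$. For every $r_2\ge1$, STR satisfies $T=\cO(\max\{a^{-2}b^{-1},b^{-3}\})$.
\end{proposition}

\section{Conclusion}\label{sec:con}
The basic bounds for STR and SARC follow from one estimate, $D_k\ge\nu b\min\{\Delta_k,\Delta_*\}^2$, which holds at every non-optimal point. It makes separate thresholds unnecessary and removes the mixed term from the trust region bound without changing the radius update. Under the termination criterion, the standard lower bound on the step length then gives the exponent $3/2$.

\appendix
\section{Proof for Sub-sampling}
In all proofs, $t=\|s_k\|$.

\begin{proof}[\bf Proof of Lemma \ref{lem:ratio}]
Assumption~\ref{as:approx} gives $f(x_k)-f(x_k+s_k)\ge\rho_kD_k$, which proves the first claim. By definition,
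\[
(1-\rho_k)D_k=\Big[h_k(x_k+s_k)-h_k(x_k)-\langle g_k,s_k\rangle-\tfrac12s_k^TB_ks_k\Big]+2\eps_ht^2-\tfrac{\sigma_k}3t^3 .
\]
On a shared iteration, Taylor's formula for $h_k$ and Assumption~\ref{as:shared} bound the bracket by $\eps_Bt^2+\frac{L_H}6t^3$. Otherwise, replace $h_k$ by $f$ at a cost of $2\eps_ht^2$. Taylor's formula for $f$ bounds the resulting bracket by $\eps_gt+\frac12\eps_Bt^2+\frac{L_H}6t^3$.
\end{proof}

\section{Proof for Stochastic Trust Region}
\begin{proof}[\bf Proof of Lemma \ref{lem:radius}]
On $\SH$ the first claim follows from Assumption~\ref{as:step}. On $\SG$, put $\delta=\min\{\Delta_k,\Delta_*\}$ and $\tau=2b\delta^2/a$. From $\delta\le a/(2\sqrt{\kappa_Hb})$ and $b\le1\le\kappa_H$ we get $\tau\le\delta$ and $\kappa_H\tau\le a/2$. Also $\sigma_k\delta\le b$. So Assumption~\ref{as:step} gives
\[
D_k\ge a\tau-\tfrac14a\tau-\tfrac13b\delta^2=\tfrac76b\delta^2\ge2\nu b\delta^2,
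\]
which is twice the claimed bound.

In either situation of the second claim we now have
\begin{equation}\label{margin}
(1-\eta)D_k-e_kt\ge\nu(1-\eta)b\Delta_k^2 .
\end{equation}
Indeed, $e_k=0$ on $\SH$, while on $\SG$ we use \eqref{rel} and the spare factor $2$. Since $\Delta_k\le\Delta_H$,
\[
\omega:=\beta+\tfrac{L_H}6\Delta_k\le\left(\tfrac9{10}+\tfrac1{12}\right)\nu(1-\eta)b<\nu(1-\eta)b .
\]
If $t\le\Delta_k$, the last two terms of \eqref{ratio} sum to at most $\omega\Delta_k^2$. If $t>\Delta_k$, the method is SARC and they sum to at most $(\omega-b/3)t^3/\Delta_k<0$. Hence, by \eqref{margin},
\[
(1-\rho_k)D_k\le e_kt+\omega\Delta_k^2<(1-\eta)D_k .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:str} and Theorem \ref{thm:sarc}(a)]
By Lemma~\ref{lem:radius} the radius can shrink only when it exceeds $\Delta_*$. As $\Delta_0\ge\Delta_*$, we get $\Delta_k\ge r\Delta_*$ for all $k\le T$. By Lemmas~\ref{lem:ratio} and~\ref{lem:radius}, each successful iteration lowers $f$ by at least
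\[
\eta\nu r^2b\Delta_*^2=\eta\nu r^2\min\{a^2/(4\kappa_H),\ b\Delta_H^2\}.
\]
The total decrease is at most $F$, which proves \eqref{suc}. The bound on $T$ follows from \eqref{unsuc}, because $1/(b\Delta_H^2)=\cO(b^{-3})$ and $\log(\Delta_0/(r\Delta_*))=\cO(1+\log\frac1{ab})$.
\end{proof}

\section{Proof for Stochastic ARC}
Put $\theta=\kappa_\theta\min\{1,t\}$. Since $\nabla p_k(s_k)=g_k+B_ks_k+\sigma_kts_k$, Assumption~\ref{as:term} gives
\begin{equation}\label{resid}
\|g_k+B_ks_k\|\le\theta\|g_k\|+\sigma_kt^2,\qquad\text{and hence}\qquad(1-\theta)\|g_k\|\le\kappa_Ht+\sigma_kt^2 .
\end{equation}

\begin{proof}[\bf Proof of Lemma \ref{lem:sigma}]
The parameter grows only when $\rho_k\le\eta$, and then by the factor $r_2$. Since $\sigma_0\le b/\Delta_H=\cO(1)$, it suffices to bound $\sigma_k$ when $\rho_k\le\eta$ and $\sigma_k\ge b/\Delta_H$. In that case $\sigma_k\ge L_H$ and the left side of \eqref{ratio} is positive, so
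\[
\sigma_kt^2\le6e_k+6\beta t\le\tfrac a6+t .
\]
By Lemma~\ref{lem:radius}, $x_k\in\SG$. So $(1-\theta)\|g_k\|\ge a-t$, and \eqref{resid} gives $a\le(\kappa_H+2)t+a/6$. Thus $t\ge a/(4\kappa_H)$. As $\beta\le\frac92a$, we conclude that $\sigma_k\le6e_k/t^2+6\beta/t=\cO(1+\bar e/a^2)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:recover}]
Leaving $\SG$ takes a successful iteration, so the indices with $x_k\in\SH$ form at most $T_1+1$ blocks of consecutive integers. Within a block, Lemma~\ref{lem:radius} gives $\rho_k>\eta$ whenever $\Delta_k\le\Delta_H$. The radius is therefore at least $\Delta_H$ after at most $\lceil\log_R(\Delta_0/\Delta_{\min})\rceil$ iterations, and it stays at least $r\Delta_H$ for the rest of the block. Each later success in the block lowers $f$ by at least $\eta\nu r^2b\Delta_H^2$, so there are $\cO(b^{-3})$ such successes over all blocks. This bounds $T_{\rm suc}$, and \eqref{unsuc} bounds $T_{\rm unsuc}$.
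\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sarc}(b)]
The two inequalities in \eqref{resid} combine to give $\|g_k+B_ks_k\|\le(\kappa_H+\sigma_k)t^2/(1-\kappa_\theta)$. If $x_k+s_k\in\SG$, Taylor's formula for $\nabla f$ then yields
\[
a<\|\nabla f(x_k+s_k)\|-\eps_g\le\eps_Bt+\Big(\frac{L_H}2+\frac{\kappa_H+\sigma_k}{1-\kappa_\theta}\Big)t^2 .
\]
Here $\eps_Bt\le at\le(a+t^2)/2$ and $\sigma_k\ge\sigma_{\min}$, so $a\le C\sigma_kt^2$ with $C=\cO(1)$. By \eqref{cubic}, $D_k\ge(a/C)^{3/2}/(6\sqrt{\bar\sigma})$. Hence $\cO(\sqrt{\bar\sigma}\,a^{-3/2})$ successful steps end in $\SG$, and $T_1$ exceeds their number by at most one. Since $\Delta_0/\Delta_{\min}=\bar\sigma/\sigma_0$, Lemma~\ref{lem:recover} gives $T=\cO(b^{-3}+\bar\sigma a^{-3/2})$.

Now apply Lemma~\ref{lem:sigma}. In cases (ii) and (iii), $\bar\sigma=\cO(1)$. In case (i), $\bar\sigma=\cO(1/a)$, and $\eps_B\le a$ gives $b=\cO(a)$. So $\bar\sigma a^{-3/2}=\cO(a^{-5/2})=\cO(b^{-3})$.
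\end{proof}

\section{Proof for general steps}
This appendix is not needed for Theorems~\ref{thm:str} and~\ref{thm:sarc}.

\begin{proof}[\bf Proof of Proposition \ref{prop}]
Let $x_k\in\SG$. We first show that \eqref{rel} holds once the radius is small. In STR with $\Delta_k\le a/\kappa_H$, taking $\tau=\Delta_k$ in Assumption~\ref{as:step} gives $D_k\ge at/2$. In SARC with $\sigma_k\ge\kappa_H^2/a$, take $\tau=\sqrt{\|g_k\|/\sigma_k}$. Then $\kappa_H\le\sigma_k\tau$, so $D_k\ge\|g_k\|\tau/6$. Also $D_k>0$ implies $t^2/3\le\tau^2+\tau t/2$, so $t\le3\tau$ and $D_k\ge at/18$. In both cases \eqref{rel} follows from the bound on $\eps_g$.

Let $m=\min\{a,b\}$. Lemma~\ref{lem:radius} now gives $1/\Delta_{\min}=\cO(1/m)$ in STR and $\bar\sigma=\cO(1/a)$ in SARC. In STR every success thus lowers $f$ by at least a constant times $bm^2$, which with \eqref{unsuc} proves the last claim.

In both methods, taking for $\tau$ a small constant times $m$ shows that a success on $\SG$ lowers $f$ by at least a constant times $am$. So $T_1=\cO(m^{-2})$, and Lemma~\ref{lem:recover} gives $T=\cO(b^{-3}+m^{-2}\log(2/m))$. This is the first claim, because the second term is $\cO(b^{-3})$ when $m=b$.
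\end{proof}

\end{document}
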